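# The Exact Error of the Mean-Field Seed Threshold in Limited-Trust Diffusion over Random Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leon, Etesami, and Nagi predict the outcome of limited-trust diffusion with a mean-field Markov chain and support the prediction by simulation. We determine how accurate this chain is on random networks whose degrees are finitely many fixed multiples of a large constant $k$. We assume that players share a normalized trust limit that gives a positive adoption threshold $q$, and that seeds are random within each degree class. If seeds are allocated proportionally, the true critical seed share differs from the predicted one by $(\kappa_2+o(1))k^{-3/2}$. The constant $\kappa_2$ is explicit and vanishes only at $q=1/2$. If the allocation depends on degree, the difference is $(\kappa_1+o(1))k^{-1}$, again with an explicit constant. Whenever the relevant constant is nonzero, there is an interval of seed shares on which the chain and the network select opposite winners, each with probability tending to one as the population grows.

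## I. Introduction

Suppose that a company must decide how many free samples of a superior product to give away. It knows how many friends its customers have, but not who those friends are. It can estimate the required number by pretending that each customer meets freshly sampled friends before every decision. Real friends, however, have already been influenced by the customer who consults them. How much does this change the answer?

Leon, Etesami, and Nagi [1] use such an estimate for diffusion under *limited-trust equilibrium* (LTE) [2]. They reduce the diffusion to an absorbing Markov chain, solve the chain in closed form for regular networks, and propose it for seed placement. In their simulations on random networks, the chain is most reliable when its predicted probability of domination is close to 0 or 1.

In this paper, we find the limit of this reliability. We consider random networks with degrees $\alpha_1k,\dots,\alpha_Lk$, a common adoption threshold $q>0$, and random seeds within each degree class. The population tends to infinity first, and $k$ is large. Our contributions are the following:

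- For proportional seeding, we prove that the error in the critical seed share is $O(k^{-3/2})$ and compute its leading constant. The order cannot be improved unless $q=1/2$.
- For degree-dependent seeding, we compute the error to order $1/k$. With three or more degree classes, no method that sees the seeds only through the mean-field parameter can achieve a smaller order for all allocations.
- For $q\neq1/2$, we exhibit seed shares at which the chain is asymptotically certain and wrong, even on random regular networks.

### A. Related Work

Degree-based mean-field models of coordination were studied by López-Pintado [3]. Such equations have been justified on *directed* random networks, where influence rarely returns to its source, for both synchronous [4] and asynchronous [5] updates. On undirected random networks, exact recursions are available for cascades in which adoption is never reversed [6]. Rodionov [7] studies the seed thresholds of such cascades for growing degrees. For dynamics in which players switch both ways, the accuracy of mean-field theory was examined numerically in [8].

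The closest rigorous work is that of Kanoria and Montanari [9], who introduced the dynamic cavity method for synchronous majority dynamics on regular trees. They proved that the initial bias needed for consensus decays faster than any power of the degree. Sufficient biases for asynchronous Ising dynamics appear in [10]–[12]. In these models the alternatives are symmetric, so the transition is centered at the mean-field value. The displacement that we compute comes from asymmetric thresholds or seeds. To our knowledge, neither its order nor its constant was known.

We borrow two ideas from [9]: forcing the trajectory of a vertex to make its neighbors independent, and finishing the argument by expansion. The feedback that we evaluate is a form of the Onsager reaction term of statistical physics.

### B. Organization and Notation

Section II describes the models. Section III states the results and their consequences for seed placement, and Section IV concludes. Numerical examples and the proofs of the theorems are in the appendices.

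**Notation:** $\varphi$ and $\Phi$ are the standard normal density and distribution function. "With high probability" (w.h.p.) refers to $n\to\infty$ with $k$ fixed. We identify $A$ with 1 and $B$ with 0.

## II. Preliminaries

### A. Diffusion under Limited Trust

Each of $n$ players uses $A$ or $B$. Against a neighbor using $A$, these choices pay $a$ and $d$, respectively. Against a neighbor using $B$, they pay $c$ and $b$. As in [1], we assume $a>d$, $b>c$, and $a>b$. Put
$$\nu=a+b-c-d,\qquad q_u=\frac{b-c}{\nu},\qquad q_w=\frac{2b-c-d}{2\nu}.$$
Consider a player with $m$ neighbors, $j$ of whom use $A$. Choosing $A$ instead of $B$ raises its utility by $G_u=\nu(j-q_um)$ and social welfare by $G_w=2\nu(j-q_wm)$.

Fix a normalized trust limit $\delta'>0$ and sensitivities $\beta,\beta'>0$. At each step, a uniformly random player updates as follows [1].

1. If an alternative maximizes both utility and welfare, the player chooses it. If both alternatives do, it tosses a coin.
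2. Otherwise, it chooses $A$ with probability $(1+e^{-\beta'G_w})^{-1}$ if $|G_u|\le\delta'm$, and with probability $(1+e^{-\beta G_u})^{-1}$ if $|G_u|>\delta'm$.

Denote the resulting probability of choosing $A$ by $f_m(j)$. Following [1], we stop the process at unanimity, and say that $A$ *dominates* or *dies out*. Define
$$q=\operatorname{median}\{q_u-\delta'/\nu,\ q_w,\ q_u+\delta'/\nu\}.$$
We always have $q<1$, and **we assume throughout that $q>0$**. Then $q$ is the adoption threshold $q^*$ of [1].

### B. Random Networks and Seeding Policies

Fix integers $1\le\alpha_1<\dots<\alpha_L$ and positive proportions $P_1,\dots,P_L$ with sum 1. Class $i$ consists of $n_i$ players of degree $k_i=\alpha_ik$, where $n_i/n\to P_i$ and the total degree is even. The network is uniform among simple graphs with these degrees. The case $L=1$, $\alpha_1=1$ is the random $k$-regular graph.

The *share* $r(U)$ of a set $U$ of players is its fraction of the total degree. The share of the $A$-users is the mean-field parameter of [1]. Class $i$ has limiting share $w_i=\alpha_iP_i/\sum_j\alpha_jP_j$.

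A *seeding policy* consists of continuous nondecreasing functions $h_i:[0,1]\to[0,1]$, independent of $k$, with $\sum_iw_ih_i(\theta)=\theta$. At seed share $\theta$, a uniformly random set of $\lfloor h_i(\theta)n_i\rfloor$ players of class $i$ starts with $A$. The *proportional* policy is $h_i(\theta)=\theta$. The *hubs-first* policy fills the classes in decreasing order of degree. Both are simulated in [1].

### C. The Mean-Field Markov Chain

Define
$$Q_i(p)=\mathbb E f_{k_i}(\mathrm{Bin}(k_i,p)),\qquad Q(p)=\sum_iw_iQ_i(p).$$
In the chain of [1], the selected player, if of class $i$, chooses $A$ with probability $Q_i(r)$. Here $r$ is the current share of the $A$-users.

## III. Error of the Markov Chain Analysis

### A. Critical Seed Shares

Let $\sigma=\sqrt{q(1-q)}$, and let $y$ be the unique solution of
$$\sum_iw_i\Phi(\sqrt{\alpha_i}\,y)=q. \tag{1}$$
Put $\varphi_i=\varphi(\sqrt{\alpha_i}\,y)$ and $\mu_j=\sum_iw_i\alpha_i^{j/2}\varphi_i$.

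**Theorem 1.** *Fix the parameters of Section II, with $q>0$, and a seeding policy. For all sufficiently large $k$, there are numbers $\theta^{\rm mf}_k$ and $\theta_k^-\le\theta_k^+$ such that the following hold for every fixed seed share $\theta\in(0,1)$.*

*(a) In the Markov chain, w.h.p. $A$ dies out if $\theta<\theta_k^{\rm mf}$, and dominates within $2n\ln n$ steps if $\theta>\theta_k^{\rm mf}$.*

*(b) On the random network, w.h.p. $A$ dies out if $\theta<\theta_k^-$, and dominates within $2n\ln n$ steps if $\theta>\theta_k^+$.*

*The number $\theta_k^{\rm mf}$ is a fixed point of $Q$, does not depend on the policy, and equals $q+(\sigma y+o(1))k^{-1/2}$.*

The next theorem is our main result.

**Theorem 2.** *The numbers in Theorem 1 can be chosen so that, as $k\to\infty$,*
$$\theta_k^\pm=\theta_k^{\rm mf}+\frac{\kappa_1+o(1)}{k},\qquad \kappa_1=-\frac{\mu_{-1}}{\mu_1^2}\sum_iw_i\sqrt{\alpha_i}\,\varphi_i\,\bigl(h_i(q)-q\bigr). \tag{2}$$
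*For the proportional policy, $\kappa_1=0$ and*
$$\theta_k^\pm=\theta_k^{\rm mf}+\frac{\kappa_2+o(1)}{k^{3/2}},\qquad \kappa_2=\frac{\sigma\mu_{-1}}{\mu_1^3}\Bigl[y\mu_{-1}\mu_3+\bigl(q-\tfrac12\bigr)\mu_1\Bigr]. \tag{3}$$
*In particular, on random $k$-regular networks, $y=\Phi^{-1}(q)$ and*
$$\kappa_2=\sqrt{q(1-q)}\left(y+\frac{q-1/2}{\varphi(y)}\right). \tag{4}$$

**Remark 1.** The payoffs and the trust limit enter the constants only through $q$, and $\beta,\beta'$ do not enter at all. The first term of (3) arises because a player's neighbors react to its initial choice. The second arises because they react to its first revision.

### B. Consequences for Seed Placement

**Corollary 1.** *Let seeding be proportional, $q\ne1/2$, and $k$ large. There is an interval of seed shares, of length $(|\kappa_2|+o(1))k^{-3/2}$, on which the probability of domination tends to 0 in one model and to 1 in the other. The chain wrongly predicts that $A$ dies out if $q<1/2$, and that $A$ dominates if $q>1/2$.*

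*If also $c+d>2b$, then on this interval, w.h.p., one absorption time is at most $2n\ln n$ and the other is $e^{\Omega(n)}$.*

*Proof.* By (1), $y$ has the sign of $q-1/2$, and hence so does $\kappa_2$. Take the interval $(\theta_k^+,\theta_k^{\rm mf})$ if $q<1/2$, and $(\theta_k^{\rm mf},\theta_k^-)$ otherwise.

If $c+d>2b$, then $q_w<0$ and $\varepsilon_0=\min_if_{k_i}(0)>0$. In either model, while the number of $A$-users is positive and at most $\varepsilon_0n/4$, it rises with probability at least $\varepsilon_0/2$ and falls with probability at most $\varepsilon_0/4$. Take a level $\ell=\Omega(n)$ below both $\varepsilon_0n/4$ and the number of seeds. Each excursion below $\ell$ reaches zero with probability at most $2^{1-\ell}$. Dying out therefore takes $e^{\Omega(n)}$ steps w.h.p. ∎

One might try to repair the chain by adjusting $Q$. With unequal degrees, this generally cannot remove the error.

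**Corollary 2.** *Suppose that the numbers $\sqrt{\alpha_i}\varphi_i$ are not all equal. This holds whenever $L\ge3$, and also when $L=2$ and $q=1/2$. For large $k$, there are two policies and an interval of length $\Theta(1/k)$ on which the same seed share gives opposite outcomes on the network w.h.p. Thus any predicted critical share that ignores the policy has error $\Omega(1/k)$ for one of the two.*

*Proof.* Compare the proportional policy with the one that fills classes in decreasing order of $v_i=\sqrt{\alpha_i}\varphi_i$. Let $v_*$ be the value of the class being filled at share $q$. Since $\sum_iw_i(h_i(q)-q)=0$, the sum in (2) equals $\sum_iw_i(v_i-v_*)(h_i(q)-q)$. Every term with $v_i\ne v_*$ is positive, so $\kappa_1<0$. Finally, $x\mapsto x\varphi(xy)$ takes each value at most twice on $(0,\infty)$, and is injective when $y=0$. ∎

## IV. Conclusion

On random networks of large degree with proportional seeding, the Markov chain of [1] locates the critical seed share correctly through order $1/k$. It fails at order $k^{-3/2}$ unless $q=1/2$. Degree-dependent seeding can make it fail at order $1/k$. Equations (2) and (3) supply the missing corrections.

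The results are asymptotic in $k$ and give no numerical guarantee at the small degrees simulated in [1]. They also leave two questions open. What happens inside the narrow interval $[\theta_k^-,\theta_k^+]$? And how fast must $k$ grow with $n$ for the chain's absorption probabilities to be accurate at every number of seeds?

## References

[1] V. Leon, S. R. Etesami, and R. Nagi, "Limited-trust in diffusion of competing alternatives over social networks," arXiv:2206.06318.

[2] T. Murray, J. Garg, and R. Nagi, "Limited-trust equilibria," *Eur. J. Oper. Res.*, vol. 289, 2021.

[3] D. López-Pintado, "Contagion and coordination in random networks," *Int. J. Game Theory*, vol. 34, 2006.

[4] W. S. Rossi, G. Como, and F. Fagnani, "Threshold models of cascades in large-scale networks," arXiv:1604.05490.

[5] C. Ravazzi, G. Como, M. Garetto, E. Leonardi, and A. Tarable, "Asynchronous semi-anonymous dynamics over large-scale networks," *SIAM J. Appl. Dyn. Syst.*, vol. 22, 2023.

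[6] M. Lelarge, "Diffusion and cascading behavior in random networks," *Games Econ. Behav.*, vol. 75, 2012.

[7] A. Rodionov, "Seed thresholds and degree variance in heterogeneous bootstrap percolation with growing degrees," arXiv:2610.04420.

[8] J. P. Gleeson, S. Melnik, J. A. Ward, M. A. Porter, and P. J. Mucha, "Accuracy of mean-field theory for dynamics on real-world networks," arXiv:1011.3710.

[9] Y. Kanoria and A. Montanari, "Majority dynamics on trees and the dynamic cavity method," *Ann. Appl. Probab.*, vol. 21, 2011.

[10] P. Caputo and F. Martinelli, "Phase ordering after a deep quench: the stochastic Ising and hard core gas models on a tree," *Probab. Theory Relat. Fields*, vol. 136, 2006.

[11] R. Gheissari, A. Sly, and Y. Sohn, "Rapid phase ordering for Ising and Potts dynamics on random regular graphs," arXiv:2505.15783.

[12] Z. Li and A. Sly, "Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs," arXiv:2610.27673.

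[13] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, 1999.

[14] R. van der Hofstad, *Random Graphs and Complex Networks*, vols. 1–2, Cambridge Univ. Press, 2017 and 2024.

[15] M. Benaïm and J. W. Weibull, "Deterministic approximation of stochastic evolution in games," *Econometrica*, vol. 71, 2003.

[16] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combin. Theory Ser. A*, vol. 77, 1997.

## Appendix A. Numerical Examples

Take the payoffs $(a,b,c,d)=(8,4,2,7)$ used in [1].

With $\delta'=1$ we have $q=1/3$. On regular networks, (4) gives $\kappa_2\approx-0.419$. For large $k$, the chain therefore asks for about $0.419\,nk^{-3/2}$ more seeds than are needed.

With $\delta'=1/2$ we have $q=1/2$. Let three quarters of the players have degree $3k$ and the rest degree $7k$. Then $w=(9/16,7/16)$, and the hubs-first policy has $h(1/2)=(1/9,1)$. Equation (2) gives $\kappa_1\approx-0.0216$.

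## Appendix B. Proof of Theorem 1

Throughout, $k$ is sufficiently large and $\alpha=\alpha_L$. The letter $C$ denotes positive constants independent of $k$, $n$, and $\theta$. We omit the subscript $k$ from the critical shares.

### A. The Response Function

**Lemma 1.** *The function $f_m$ is nondecreasing, and $f_m(m)=1$. With $\gamma=\nu\min\{\beta,\beta'\}$,*
$$f_m(j)\le e^{-\gamma(qm-j)}\quad(j<qm),\qquad 1-f_m(j)\le e^{-\gamma(j-qm)}\quad(j>qm).$$

*Proof.* The claim is immediate if $q_u=q_w$. Otherwise, $f_m$ is 0 below the open interval between $q_wm$ and $q_um$, and 1 above it. Inside the interval, $G_u$ and $G_w$ have opposite signs. The trust condition selects the negative gain when $j<qm$ and the positive gain when $j>qm$. Since $q$ lies between $q_w$ and $q_u$, the selected gain has absolute value at least $\nu|j-qm|$. Both gains increase with $j$, and $q_u,q_w<1$. ∎

An update of a class-$i$ player can thus be described as follows. The player draws a fresh threshold $J_i$ with $\mathbb P(J_i\le j)=f_{k_i}(j)$, and chooses 1 exactly when at least $J_i$ neighbors use 1. This rule is monotone in the neighbors' states, and
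$$\mathbb P(|J_i-qk_i|>x)\le Ce^{-\gamma x}. \tag{5}$$

**Lemma 2.** *On any fixed compact subinterval of $(0,1)$, we have $0\le Q_i'\le C\sqrt k$ and $|Q_i''|\le Ck$. At $p=q+\sigma x/\sqrt k$, uniformly for bounded $x$ as $k\to\infty$,*
$$Q_i(p)\to\Phi(\sqrt{\alpha_i}x),\qquad \frac{\sigma Q_i'(p)}{\sqrt{k_i}}\to\varphi(\sqrt{\alpha_i}x),\qquad \frac{\sigma^2Q_i''(p)}{k_i}\to\varphi'(\sqrt{\alpha_i}x).$$

*Proof.* Let $S\sim\mathrm{Bin}(k_i,p)$, and let $Z$ be its standardization. Differentiating the binomial probabilities gives
$$Q_i'=\sqrt{\frac{k_i}{p(1-p)}}\,\mathbb E[Z\mathbf 1_{S\ge J_i}],\qquad Q_i''=\frac{k_i}{p(1-p)}\,\mathbb E[(Z^2-1)\mathbf 1_{S\ge J_i}]+O(\sqrt k).$$
The bounds follow. By (5), the event $S\ge J_i$ is asymptotically the event $Z\ge-\sqrt{\alpha_i}x$. The central limit theorem and the boundedness of $\mathbb EZ^4$ give the limits. ∎

### B. Shares Far from the Threshold

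Put $\eta=1/(16\alpha^2)$ and $\varepsilon=e^{-\gamma\sqrt k}$.

**Lemma 3.** *There is a constant $M\ge8\alpha$ such that, for large $k$, the network has the following property w.h.p. For every set $U$ of share $r\le q-M/\sqrt k$, the players with at least a fraction $(r+q)/2$ of their neighbors in $U$ have total share at most $\eta r$. The same holds with $1-q$ in place of $q$.*

*Proof.* Let $N\in[kn,\alpha kn]$ be the total degree. We may use a uniform matching of the $N$ half-edges, since for fixed $k$ it gives a simple graph with probability bounded away from zero [14].

Suppose that $U$ violates the claim. Among the players in question, take a minimal set $U'$ with $r(U')>\eta r$. Then $r(U')\le(1+\alpha)r$. The number $H$ of half-edges of $U'$ matched into $U$ satisfies
$$H\ge Nr(U')(r+q)/2. \tag{6}$$

*Case $r\le r_0$,* where $r_0$ is a small constant. The set $T=U\cup U'$ has $v\le(2+\alpha)rN$ half-edges. By (6), it spans at least $\zeta v$ edges, where $\zeta=\eta q/(8+4\alpha)$.

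Reveal the partners of the half-edges of a fixed set $T$ one at a time. Each partner lies in $T$ with conditional probability at most $r(T)$, provided $r(T)\le1/2$. For small $r_0$, the probability of spanning at least $\zeta v$ edges is therefore at most
$$2^vr(T)^{\zeta v}\le r(T)^{\zeta v/2}.$$
Writing $u=|T|$, we have $v\ge ku$ and $u/(\alpha n)\le r(T)\le\alpha u/n$. Decreasing $r_0$ ensures that $\alpha u/n\le1/2$. For large $k$, the union bound over $T$ is at most
$$\sum_{1\le u\le n/(2\alpha)}\Bigl[\frac{en}{u}\Bigl(\frac{\alpha u}{n}\Bigr)^{\zeta k/2}\Bigr]^u\le\sum_{1\le u\le n/(2\alpha)}\Bigl(\frac{\alpha u}{n}\Bigr)^u\to0.$$

*Case $r>r_0$.* For fixed $U,U'$, we have $\mathbb EH\le Nr(U')r+2$. Thus (6) requires a deviation of at least $x=N\eta r_0M/(2\sqrt k)-2$. Switching two pairs of the matching changes $H$ by at most 4. The concentration inequality for random matchings [13, Theorem 2.19] therefore bounds the probability of this deviation by $2\exp(-x^2/(16N))$. For a large constant $M$, this is at most $5^{-n}$. There are at most $4^n$ pairs $(U,U')$.

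The proof for $1-q$ is identical. ∎

Fix this $M$. If $r\le q-M/\sqrt k$, Lemma 1 shows that a player whose fraction of $A$-neighbors is below $(r+q)/2$ chooses $A$ with probability at most $\varepsilon$. By Chebyshev's inequality,
$$Q_i(r)\le 4r/M^2+\varepsilon\le\eta r+\varepsilon. \tag{7}$$
Likewise, $1-Q_i(r)\le\eta(1-r)+\varepsilon$ when $r\ge q+M/\sqrt k$.

**Lemma 4.** *Consider either the chain or the diffusion on a network with the property in Lemma 3. From any state whose $A$-share is at most $q-2M/\sqrt k$, $A$ dies out w.h.p. From any state whose $A$-share is at least $q+2M/\sqrt k$, $A$ dominates within $\frac32n\ln n$ steps w.h.p. Both statements are uniform over such states and networks.*

*Proof.* Give each class-$i$ player weight $\alpha_i$, and let $V$ be the total weight of the $A$-users. Put $V_{\max}=(q-M/\sqrt k)N/k$. For $0<V\le V_{\max}$, Lemma 3 or (7) bounds the probabilities that $V$ rises and falls in one step:
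$$\pi_\uparrow\le\frac{\eta V}{n}+\varepsilon,\qquad \pi_\downarrow\ge\frac{(1-\varepsilon)V/\alpha-\eta V}{n}\ge\frac{V}{2\alpha n}.$$

Let $\ell=\lceil\varepsilon n/\eta\rceil$. For $\ell\le V\le V_{\max}$, we have $\pi_\uparrow\le\pi_\downarrow/(4\alpha)$. Jumps have size between 1 and $\alpha$, and
$$(e-1)\pi_\uparrow\le(1-e^{-1/\alpha})\pi_\downarrow.$$
Hence $e^{V/\alpha}$ is a supermartingale in this range. From the initial state, $V$ therefore drops to at most $\ell$ before exceeding $V_{\max}$ w.h.p. From a state with $V\le\ell+\alpha$, the probability of failing to do so is at most $e^{-qn/(2\alpha)}$.

For $0<V\le\ell$, the next jump is downward with probability at least $V/(2\ell)$. An attempt to descend to zero without an upward jump thus succeeds with probability at least $\ell!/(2\ell)^\ell\ge(2e)^{-\ell}$. A failed attempt ends with $V\le\ell+\alpha$. After the first attempt begins, the probability of ever exceeding $V_{\max}$ is consequently at most $(2e)^\ell e^{-qn/(2\alpha)}$. This tends to zero with $n$, because $\varepsilon$ is small for large $k$.

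For the second claim, let $V$ be the weight of the $B$-users and replace $q$ by $1-q$. Since $f_m(m)=1$, the error $\varepsilon$ is incurred only by players who see a $B$-neighbor. Their weight is at most $\alpha kV$, in expectation in the case of the chain. As $\varepsilon\alpha k\le\eta$, for every $V\le V_{\max}$ we obtain
$$\pi_\uparrow\le\frac{2\eta V}{n},\qquad \mathbb E[V_{\rm next}\mid\text{current state}]\le\Bigl(1-\frac{1-2\eta}{n}\Bigr)V\le\Bigl(1-\frac7{8n}\Bigr)V.$$
The same supermartingale shows that w.h.p. $V$ never exceeds $V_{\max}$. The probability that $V$ stays in $(0,V_{\max}]$ for $\frac32n\ln n$ steps is $O(n\cdot n^{-21/16})$, which tends to zero. ∎

### C. The Markov Chain

Let $\mathcal W=[q-3M/\sqrt k,\ q+3M/\sqrt k]$. By Lemma 2, (7), and the counterpart of (7),
$$Q'-1\ge\frac{\sqrt k}{C}\ \text{ on }\mathcal W,\qquad Q(p)-p\ \begin{cases}\le-q/2&\text{at }p=\min\mathcal W,\\ \ge(1-q)/2&\text{at }p=\max\mathcal W.\end{cases} \tag{8}$$
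Thus $Q$ has a unique fixed point $\theta^{\rm mf}$ in $\mathcal W$. Lemma 2 and (1) give $\theta^{\rm mf}=q+(\sigma y+o(1))/\sqrt k$.

For $\theta\notin\mathcal W$, Lemma 4 determines the outcome in both models. From now on, let $\theta\in\mathcal W$.

In the chain, the share has increments $O(1/n)$ and drift $(Q(r)-r+o(1))/n$ as $n\to\infty$. Counting $n$ steps as one unit of time, it converges in probability on bounded time intervals to the solution of $\dot r=Q(r)-r$ [15]. If $\theta\ne\theta^{\rm mf}$, this solution reaches the endpoint of $\mathcal W$ on its side of $\theta^{\rm mf}$ in finite time. Lemma 4 now proves part (a).

### D. The Network

Give every player a rate-one Poisson clock, and let it update at each ring. Seen from a player chosen with probability proportional to degree, the network converges locally to the following random tree [14]. Vertices have independent classes with law $(w_i)$. The root has $k_i$ children if it is of class $i$, and every other vertex of class $i$ has $k_i-1$ children. Given the classes, initial states are independent, with mean $\theta_i=h_i(\theta)$ in class $i$.

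Let $\rho(t)$ be the probability that the root uses 1 at time $t$. Information can reach the root from distance $\ell$ by time $t$ only along a path of $\ell$ clocks that ring in order. This has probability at most $(\alpha kt)^\ell/\ell!$, both on the tree and on the network. Hence the tree process is well defined and $\rho(t)$ is continuous in $\theta$. By monotonicity of the update rule, $\rho(t)$ is nondecreasing in $\theta$.

The neighborhoods of two independently sampled players converge to independent copies of the tree [14]. The path bound and a second-moment calculation then give, for each fixed $t$,
$$\text{$A$-share of the network at time }t\ \longrightarrow\ \rho(t)\quad\text{in probability}. \tag{9}$$
Stopping at unanimity does not affect (9), since w.h.p. some users of each alternative have not yet updated.

**Forcing the root.** Force the root to follow a deterministic path $\omega$ with values in $\{0,1\}$. Its subtrees then evolve independently, with a common law that does not depend on the root's class. Let $p^\omega(t)$ be the probability that a given child uses 1 at time $t$. The same probabilities describe the children of any other forced vertex. We couple all these processes by using the same initial states, clocks, and thresholds.

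Write $p^0,p^1$ for the constant paths, and put $\Delta=p^1-p^0$. Cutting the edge between the root and its first child leaves two independent, identically distributed trees. In the unforced process, that child therefore also uses 1 with probability $\rho(t)$. By monotonicity, both $\rho$ and $p^\omega$ lie in $[p^0,p^1]$. For $t\le1$, all these numbers lie in $[\theta/e,\,1-(1-\theta)/e]$, because a clock stays silent with probability at least $1/e$.

**Lemma 5.** *Let $t\le1$ and $\omega\le\omega'$. The probability that a given child rings exactly $j$ times in $[0,t]$ and has different states at time $t$ under $\omega$ and $\omega'$ is at most*
$$\frac{Cj(2t)^j}{j!\sqrt k}.$$
*In particular, $\Delta(t)\le Ct/\sqrt k$.*

*Proof.* Condition on the child's class, initial state, ring times, and thresholds. Consider the first ring at which its two copies disagree, and let $J$ be the threshold at that ring. Until then, the copies follow a common path, which is one of at most $2^j$ deterministic paths. At that ring, exactly $J-1$ of the child's own children must use 1.

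For each of these paths, when it is forced, that count is binomial with at least $k-1$ trials and a parameter bounded away from 0 and 1. It equals $J-1$ with probability at most $C/\sqrt k$. Sum over paths and rings, and use that $j$ rings occur with probability at most $t^j/j!$. ∎

Let $S(t)$ be the number of the root's children using 1 in the unforced process, and let $f$ be the root's response function. Then
$$\dot\rho=\mathbb Ef(S)-\rho=Q(\rho)-\rho+g,\qquad g(t):=\mathbb Ef(S(t))-Q(\rho(t)). \tag{10}$$
The function $g$ is exactly what the mean-field equation omits.

**Lemma 6.** *For $t\le1$, we have $|g(t)|\le Ct$. For the proportional policy, $|g(t)|\le Ct^2$.*

*Proof.* Let $\bar S$ be the count when the root is frozen at its initial state. A child then uses 1 with probability $\bar p=\theta p^1+(1-\theta)p^0$. Write $g=g_1+g_2+g_3$, where
$$g_1=\mathbb Ef(\bar S)-Q(\bar p),\qquad g_2=\mathbb Ef(S)-\mathbb Ef(\bar S),\qquad g_3=Q(\bar p)-Q(\rho).$$
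By Taylor's theorem and Lemmas 2 and 5,
$$\begin{aligned}g_1&=\sum_iw_i\bigl[\theta_iQ_i(p^1)+(1-\theta_i)Q_i(p^0)-Q_i(\bar p)\bigr]\\&=\Delta\sum_iw_i(\theta_i-\theta)Q_i'(\bar p)+O(t^2).\end{aligned} \tag{11}$$
The leading term is $O(t)$, and it vanishes for the proportional policy.

The unforced and frozen processes agree unless the root rings. Both lie between the processes forced to 0 and to 1, which are independent of the root's clock. Therefore
$$|g_2|\le t\,[Q(p^1)-Q(p^0)]\le Ct^2,\qquad |\rho-\bar p|\le t\Delta,\qquad |g_3|\le Ct^2. \tag{12}$$
The lemma follows. ∎

Choose $t_0\in(0,1]$, independent of $k$, so that $|g|<\min\{q,1-q\}/2$ on $[0,t_0]$. By (8) and (10), during this time $\dot\rho$ points strictly outward at both endpoints of $\mathcal W$. A trajectory that leaves $\mathcal W$ cannot return by time $t_0$, and one that starts at an endpoint leaves at once. Continuity and monotonicity in $\theta$ show that
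$$[\theta^-,\theta^+]:=\{\theta\in\mathcal W:\rho(t_0)\in\mathcal W\}$$
is a nonempty closed interval.

For $\theta\in\mathcal W$ above this interval, $\rho(t_0)$ lies above $\mathcal W$. For $\theta\in\mathcal W$ below it, $\rho(t_0)$ lies below $\mathcal W$. W.h.p. at most $2n$ updates occur by time $t_0$. Hence (9) and Lemmas 3 and 4 prove part (b). ∎

## Appendix C. Proof of Theorem 2

Let $\theta=\theta_k$ be any point of $[\theta^-,\theta^+]$. All limits in this appendix are as $k\to\infty$.

### A. Reduction to Times of Order $k^{-1/2}$

The trajectory $\rho$ stays in $\mathcal W$ on $[0,t_0]$. Put $z(t)=\rho(t)-\theta^{\rm mf}$. By (8) and (10),
$$\dot z=\Lambda z+g,\qquad \Lambda(t)=\int_0^1Q'\bigl(\theta^{\rm mf}+uz(t)\bigr)\,du-1\ge\frac{\sqrt k}{C}.$$
Solving backward from $t_0$ gives
$$z(t)=z(t_0)\,e^{-\int_t^{t_0}\Lambda}-\int_t^{t_0}e^{-\int_t^s\Lambda}\,g(s)\,ds. \tag{13}$$
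By Lemma 6, $|z(t)|\le C(t/\sqrt k+1/k)$ for $t\le t_0/2$.

Now fix $\tau>0$ and let $t=\tau/\sqrt k$. Implied constants may depend on $\tau$. The last bound and Lemma 5 give, uniformly in $s\le t$ and $\omega$,
$$\rho(s)=\theta^{\rm mf}+O(1/k),\qquad p^\omega(s)=\theta^{\rm mf}+O(1/k). \tag{14}$$
Lemma 2 then yields $\Lambda(s)/\sqrt k\to\mu_1/\sigma$, uniformly in $s\le t$. It remains to evaluate $g(t)$.

We use the local limit theorem for a sum $Z$ of independent Bernoulli variables with variance $v$ (see [16]):
$$\sup_j\Bigl|\sqrt v\,\mathbb P(Z=j)-\varphi\Bigl(\frac{j-\mathbb EZ}{\sqrt v}\Bigr)\Bigr|\le\frac{C}{\sqrt v}.$$
Suppose that $Z$ has $k_i-1$ summands, each of mean $\theta^{\rm mf}+O(1/k)$, and is independent of $J_i$. Together with (5), the theorem gives
$$\mathbb P(Z=J_i-1)=\frac{\varphi_i+o(1)}{\sigma\sqrt{k_i}}. \tag{15}$$

### B. The Reaction of the Neighbors

Put $\chi=\mu_{-1}/(\sigma\sqrt k)$.

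**Lemma 7.** *Suppose that $\omega$ and $\omega'$ agree before time $s\in[0,t]$, and equal 0 and 1, respectively, from time $s$ on. Then*
$$p^{\omega'}(t)-p^\omega(t)=\chi(t-s)+o(1/k).$$
*In particular, $\Delta(t)=\chi t+o(1/k)$.*

*Proof.* By Lemma 5, two or more rings of the child contribute $O(t^2/\sqrt k)=o(1/k)$. A child that rings exactly once is frozen until that ring. Its two copies disagree precisely when the ring falls in $[s,t]$ and its own children supply one less than its threshold. By (14) and (15), this has probability
$$e^{-t}(t-s)\sum_iw_i\frac{\varphi_i+o(1)}{\sigma\sqrt{k_i}}=\chi(t-s)+o(1/k).\qquad∎$$

For any policy, $\theta_i\to h_i(q)$. Equations (11) and (12), with Lemmas 2 and 7, therefore give
$$\sqrt k\,g(\tau/\sqrt k)\ \longrightarrow\ \frac{\tau\mu_{-1}}{\sigma^2}\sum_iw_i\sqrt{\alpha_i}\,\varphi_i\bigl(h_i(q)-q\bigr). \tag{16}$$
For proportional seeding this limit is zero, and we need the next order.

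**Lemma 8.** *For the proportional policy,*
$$k\,g(\tau/\sqrt k)\ \longrightarrow\ -\frac{\tau^2\mu_{-1}}{2\sigma^2}\Bigl[y\mu_{-1}\mu_3+\bigl(q-\tfrac12\bigr)\mu_1\Bigr]. \tag{17}$$

*Proof.* We treat the three terms of $g$ in turn.

**The term $g_1$.** By (14) and Lemma 2, $Q''=-(y\mu_3+o(1))k/\sigma^2$ on $[p^0,p^1]$. Expanding (11) to second order gives
$$g_1=\tfrac12\theta(1-\theta)\Delta^2Q''(\bar p)+o(1/k)=-\frac{\tau^2y\mu_{-1}^2\mu_3}{2\sigma^2k}+o(1/k). \tag{18}$$

**The term $g_2$.** Conditional on the root's ring times, the contribution to $g_2$ is $O(k^{-1/2})$, by the argument for (12). Two or more rings therefore contribute $O(k^{-3/2})$ in total.

Condition on the root having class $i$, initial state $\xi$, and a single ring at time $s=\tau'/\sqrt k$, where $0<\tau'<\tau$ is fixed. Let $J$ be the threshold at that ring, and let $J'$ be an independent copy, so that $f(j)=\mathbb P(J'\le j)$. Write $m=k_i$.

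For child $j$, let $X_j$ be its state at time $s$ with the root frozen at $\xi$. Let $Y_j^0\le Y_j^1$ be its states at time $t$ when the root is forced to $\xi$ before $s$, and to 0 or 1 from $s$ on. The triples $(X_j,Y_j^0,Y_j^1)$ are i.i.d. The root changes state on the event
$$E=\Bigl\{\sum_jX_j\ge J\Bigr\}\ \text{ if }\xi=0,\qquad E=\Bigl\{\sum_jX_j<J\Bigr\}\ \text{ if }\xi=1.$$
The conditional contribution to $g_2$ is thus $(-1)^\xi\,\mathbb P\bigl(E,\ \sum_jY_j^0<J'\le\sum_jY_j^1\bigr)$. Replacing the $Y_j^0$ by the $Y_j^1$ one at a time, we rewrite it as
$$(-1)^\xi\sum_{\ell=1}^m\mathbb P\bigl(Y_\ell^0\ne Y_\ell^1,\ Z^{(\ell)}=J'-1,\ E\bigr),\qquad Z^{(\ell)}=\sum_{j<\ell}Y_j^1+\sum_{j>\ell}Y_j^0. \tag{19}$$

We claim that, uniformly in $\ell$ and in the value of the $\ell$-th triple,
$$\mathbb P\bigl(Z^{(\ell)}=J'-1,\ E\bigm|X_\ell,Y_\ell^0,Y_\ell^1\bigr)=\frac{\varphi_i+o(1)}{2\sigma\sqrt m}. \tag{20}$$
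By (5), we may fix $J$ and $J'$ within $\ln^2k$ of $qm$, at a cost of $o(1/k)$. Let $Z_j$, $j\ne\ell$, be the summands of $Z^{(\ell)}$. In view of (15), it suffices to prove that $E$ has probability $1/2+o(1)$ given any values of the $Z_j$ with sum $J'-1$.

Under this conditioning, the $X_j$ with $j\neq\ell$ are independent. Put
$$u=\mathbb P(X_1=0\mid Y_1^0=1),\qquad v=\mathbb P(X_1=1\mid Y_1^0=0),\qquad p=\mathbb EY_1^0.$$
We need four estimates.

- A change of state requires a ring, so $u,v=O(k^{-1/2})$.
- Replacing $Y_1^0$ by $Y_1^1$ changes $u$ and $v$ by $O(1/k)$, because these two variables differ with probability $O(1/k)$.
- By (14), $v(1-p)-up=\mathbb EX_1-\mathbb EY_1^0=O(1/k)$.
- We have $u=\Omega(k^{-1/2})$. Indeed, a child starts at 0 and has its only ring in $(s,t)$ with probability $\Omega(t-s)$. By (14), it then chooses 1 with probability at least $\min_j\Phi(\sqrt{\alpha_j}y)-o(1)$.

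Let $R=\sum_{j\ne\ell}(X_j-Z_j)$. Since $J'=mp+O(\sqrt k)$, its conditional mean is
$$v(m-J')-u(J'-1)+O(1)=m\bigl[v(1-p)-up\bigr]+O(1)=O(1).$$
Its conditional variance is $\Omega(\sqrt k)$. The event $E$ is $\{R\ge J-J'+1-X_\ell\}$ or its complement, and the cutoff is $O(\ln^2k)=o(k^{1/4})$. The Berry–Esseen theorem gives probability $1/2+o(1)$, which proves (20).

By Lemma 7, expression (19) equals
$$(-1)^\xi\,\chi(t-s)\frac{\sqrt{k_i}\,\varphi_i}{2\sigma}+o(k^{-1/2}).$$
Under proportional seeding, $\xi$ is independent of the root's class, and $\mathbb E(-1)^\xi\to1-2q$. Average over $\xi$ and $i$, and integrate over $s$ using bounded convergence in $\tau'$. This gives
$$g_2=\bigl(\tfrac12-q\bigr)\frac{\tau^2\mu_{-1}\mu_1}{2\sigma^2k}+o(1/k). \tag{21}$$

**The term $g_3$.** The number $\rho-\bar p$ is the expected difference between the first child's states in the unforced and frozen processes. Two or more rings of the root contribute $O(t^2\Delta)=O(k^{-2})$.

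Under the conditioning above, a single ring contributes $(-1)^\xi\,\mathbb P(E,\ Y_1^0\ne Y_1^1)$. Given the first triple, the central limit theorem shows that $E$ has probability $\Phi(\sqrt{\alpha_i}y)+o(1)$ if $\xi=0$, and $1-\Phi(\sqrt{\alpha_i}y)+o(1)$ if $\xi=1$. Averaging over $\xi$ and $i$ gives
$$\chi(t-s)\sum_iw_i\Bigl[(1-q)\Phi(\sqrt{\alpha_i}y)-q\bigl(1-\Phi(\sqrt{\alpha_i}y)\bigr)\Bigr]+o(1/k).$$
The sum vanishes by (1). Integrating over $s$, we obtain $\rho-\bar p=o(k^{-3/2})$, and hence $g_3=o(1/k)$.

Adding (18) and (21) proves (17). ∎

### C. Completion of the Proof

Evaluate (13) at time 0, where $z(0)=\theta-\theta^{\rm mf}$. The first term is $O(e^{-t_0\sqrt k/C})$. In the integral, substitute $s=\tau/\sqrt k$. The exponential factor tends to $e^{-\mu_1\tau/\sigma}$ and is bounded by $e^{-\tau/C}$.

By Lemma 6, $\sqrt k\,|g(\tau/\sqrt k)|\le C\tau$ over the whole range of integration. Dominated convergence and (16) give
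$$k(\theta-\theta^{\rm mf})\to-\frac{\mu_{-1}}{\sigma^2}\sum_iw_i\sqrt{\alpha_i}\,\varphi_i\bigl(h_i(q)-q\bigr)\int_0^\infty\tau e^{-\mu_1\tau/\sigma}d\tau=\kappa_1.$$
For the proportional policy, Lemma 6 gives $k|g(\tau/\sqrt k)|\le C\tau^2$. By (17),
$$k^{3/2}(\theta-\theta^{\rm mf})\to\frac{\mu_{-1}}{2\sigma^2}\Bigl[y\mu_{-1}\mu_3+\bigl(q-\tfrac12\bigr)\mu_1\Bigr]\int_0^\infty\tau^2e^{-\mu_1\tau/\sigma}d\tau=\kappa_2.$$
Taking $\theta=\theta^-$ and $\theta=\theta^+$ proves (2) and (3). On $k$-regular networks every $\mu_j$ equals $\varphi(y)$, which gives (4). ∎
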